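# Hybrid extragradient methods for minimum-norm solutions of possibly inconsistent split feasibility problems over fixed point sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the split feasibility problem $x\in C$, $Ax\in Q$ in real Hilbert spaces, where $A\ne0$ and $C$ is the common fixed point set of finitely many nonexpansive mappings. Ceng, Wong and Yao proved strong convergence to the minimum-norm solution, assuming consistency and using the projection onto $C$. We study when both requirements can be dropped, assuming that $d(Ax,Q)$ attains its minimum on $C$. Every such problem has a *gauge*, which bounds how far an approximate fixed point can undercut the minimum. We give an extragradient algorithm that projects only onto $Q$ and the domain of the mappings. It converges strongly to the minimum-norm minimizer when its parameters are matched to a gauge. In dimension at least three, a method that only evaluates the mappings can solve all problems with gauges in a given family if and only if one gauge dominates that family near zero, up to constants. Necessity holds even for randomized methods and for weak convergence to an arbitrary minimizer. Other methods need no gauge if $C$ has an interior point or the dimension is at most two.

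*Mathematics Subject Classification.* 47H09, 47J25, 65K05, 90C25.

*Key words and phrases.* Split feasibility problems, extragradient methods, minimum-norm solutions, hierarchical fixed point problems, error bounds.

## 1. Introduction

Let $A:\mathcal H_1\to\mathcal H_2$ be a nonzero bounded linear operator between real Hilbert spaces, and let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be nonempty, closed and convex. The split feasibility problem (SFP) of Censor and Elfving [10] asks for a point $x$ such that
$$x\in C\quad\text{and}\quad Ax\in Q.$$
Byrne's CQ algorithm [5] is the gradient-projection method for the first of the functions
$$f(x)=\tfrac12d(Ax,Q)^2,\qquad f_\alpha(x)=f(x)+\tfrac\alpha2\|x\|^2.$$
Xu [22] used the second to obtain strong convergence to the minimum-norm solution.

Throughout, $K\subset\mathcal H_1$ is closed and convex, $S_1,\dots,S_N:K\to K$ are nonexpansive, and
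$$C=\bigcap_{i=1}^N\operatorname{Fix}(S_i),\qquad \Gamma=\operatorname*{argmin}_Cf\neq\emptyset,\qquad x_{\min}=P_\Gamma0.$$
If the SFP is consistent, $\Gamma$ is its solution set. Otherwise, as may happen with noisy data, $\Gamma$ is the set of constrained least-squares solutions. We write $[n]$ for the member of $\{1,\dots,N\}$ congruent to $n$ modulo $N$.

Ceng, Wong and Yao [9, Theorem 3.3] studied the scheme
$$\begin{cases}y_n=P_C\big(S_{[n]}x_n-\lambda_n\nabla f_{\alpha_n}(S_{[n]}x_n)\big),\\ x_{n+1}=\beta_nx_n+\gamma_ny_n+\delta_nP_C\big(S_{[n]}x_n-\lambda_n\nabla f_{\alpha_n}(S_{[n]}y_n)\big),\end{cases}\tag{1.1}$$
where $\lambda_n$ stands for their $\sigma_n\lambda_n$. They proved that $x_n\to x_{\min}$ for a consistent SFP, under six conditions on the parameters. The scheme uses $P_C$, which is seldom available for a fixed point set.

Each of these two requirements can be removed separately. For consistent problems, hybrid steepest-descent methods avoid $P_C$; see Yamada [24] and Cegielski and Al-Musallam [7]. When $P_C$ is available, consistency is unnecessary. The recent methods of Shehu [20] and Li, He and Xiao [12] then even combine $x_n\to x_{\min}$ with $f(x_n)-\min_Cf=o(n^{-2})$.

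Removing both leads to a hierarchical problem: minimize the norm over the minimizers of $f$ over a fixed point set. In finite dimensions and under boundedness assumptions, Ogura and Yamada [17] and Solodov [21] obtained conclusions of the form $d(x_n,\Gamma)\to0$. Convergence of the sequence itself has been proved under linear or Hölder error bounds for the fixed point set [8, 13, 14], or under conditions linking the parameters to the growth of a penalty function [1, 6]. See [19] for a recent combination of penalization and Tikhonov regularization. This leaves the question whether a better algorithm could dispense with all such information.

We answer this question as follows.

- Every problem with $\Gamma\ne\emptyset$ has a gauge, even if it has no error bound. An explicit variant of (1.1) without $P_C$ converges strongly once its parameters are matched to a gauge (Theorem 3.3). The same estimates give [9, Theorem 3.3] under weaker hypotheses (Corollary 3.4).
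- No gauge has to be known if $C$ has an interior point or $\dim\mathcal H_1\le2$ (Theorems 3.6 and 3.7).
- If $\dim\mathcal H_1\ge3$, no method based on evaluations of the $S_i$ solves every problem (Theorem 3.8). Moreover, whenever any such method solves all problems with gauges in a given family, so does the explicit scheme (Corollary 3.9).

A closer comparison with earlier work is given in Remarks 3.10.

## 2. Preliminaries

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$, and $a_+=\max\{a,0\}$. We use the following standard facts.

**Proposition 2.1** (see [3]).

(i) *For $z\in K$, we have $z=P_Kx$ if and only if $\langle x-z,y-z\rangle\le0$ for all $y\in K$.*

(ii) *If $S:K\to K$ is nonexpansive, then $\operatorname{Fix}(S)$ is closed and convex, and $F=I-S$ satisfies*
$$\langle Fx-Fy,x-y\rangle\ge\tfrac12\|Fx-Fy\|^2.$$
*If $x_n\rightharpoonup x$ and $Fx_n\to0$, then $Fx=0$.*

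(iii) *The function $f_\alpha$ is convex, and its gradient is Lipschitz with constant $L=\|A\|^2+\alpha$. Hence $I-\lambda\nabla f_\alpha$ is nonexpansive for $0\le\lambda\le2/L$, and*
$$f_\alpha(y)\le f_\alpha(u)+\langle\nabla f_\alpha(u),y-u\rangle+\tfrac L2\|y-u\|^2.$$

(iv) *Let $\varphi$ be continuous and convex, and let $B$ be nonempty, closed and convex. The proximal mapping*
$$Sx=\operatorname*{argmin}_{y\in B}\{\varphi(y)+\tfrac12\|y-x\|^2\}$$
*is firmly nonexpansive, and $\operatorname{Fix}(S)=\operatorname{argmin}_B\varphi$. Moreover, $\varphi(Sx)-\varphi(z)\le\langle x-Sx,Sx-z\rangle$ for $z\in B$.*

**Lemma 2.2** ([23, Lemma 2.1]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\tau_n)a_n+\tau_nb_n$, where $\tau_n\in[0,1]$, $\sum\tau_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

The next lemma combines the usual gradient-projection estimate with that of Korpelevich [11].

**Lemma 2.3.** *Let $u\in\mathcal H_1$, $p\in K$ and $\alpha,\lambda,c>0$, with $\lambda(\|A\|^2+\alpha)\le1-c$. Put*
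$$y=P_K(u-\lambda\nabla f_\alpha(u)),\qquad z=P_K(u-\lambda\nabla f_\alpha(y)).$$
*Then $\|z-y\|\le\|u-y\|$ and, for $v\in\{y,z\}$,*
$$\|v-p\|^2\le\|u-p\|^2-c\|u-y\|^2-2\lambda\big(f_\alpha(y)-f_\alpha(p)\big).$$

*Proof.* Write $G=\nabla f_\alpha$ and $L=\|A\|^2+\alpha$. Clearly $\|z-y\|\le\lambda L\|u-y\|$. By Proposition 2.1(i), any point $v=P_K(u-\lambda g)$ satisfies
$$\|v-p\|^2\le\|u-p\|^2-\|u-v\|^2-2\lambda\langle g,v-p\rangle.\tag{2.1}$$
For $v=y$, the claim follows because Proposition 2.1(iii) and convexity give
$$\langle Gu,y-p\rangle\ge f_\alpha(y)-f_\alpha(p)-\tfrac L2\|u-y\|^2.$$
For $v=z$, the right side of (2.1) equals
$$\|u-p\|^2-\|u-y\|^2-\|y-z\|^2+2\langle u-\lambda Gy-y,z-y\rangle-2\lambda\langle Gy,y-p\rangle.$$
Since $\langle u-\lambda Gu-y,z-y\rangle\le0$, the fourth term is at most $\lambda^2L^2\|u-y\|^2+\|y-z\|^2$. Finally, $\langle Gy,y-p\rangle\ge f_\alpha(y)-f_\alpha(p)$. □

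**Definition 2.4.** A *gauge* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$.

For $s>0$, a gauge satisfies
$$\omega(r)\le\omega(s)(1+r/s)\quad(r\ge0),\qquad \omega(r)\ge\omega(s)\,r/s\quad(0\le r\le s).\tag{2.2}$$
If $r_j$ decreases strictly to $0$, then
$$\omega(r)=\sum_{j\ge1}2^{-j}\min\{1,r/r_{j+1}\}\tag{2.3}$$
is a gauge, and $\omega\ge2^{-j}$ on $[r_{j+1},\infty)$.

From now on, put
$$p=x_{\min},\qquad U=\{x\in K:\|x-p\|\le1\},\qquad\rho(x)=\max_i\|x-S_ix\|.$$
Note that $\rho\le2$ on $U$.

**Definition 2.5.** Let $\omega$ be a gauge.

(a) The problem *has gauge $\omega$* if $f(p)-f(x)\le\kappa\,\omega(\rho(x))$ on $U$ for some $\kappa>0$.

(b) It has an *$\omega$-error bound* if $d(x,C)\le\kappa\,\omega(\rho(x))$ on $U$ for some $\kappa>0$. The bound is *linear* if $\omega(r)=r$.

Property (b) implies (a), because
$$f(p)-f(x)\le\langle\nabla f(p),p-x\rangle\le\langle\nabla f(p),P_Cx-x\rangle.$$
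By (2.2), a linear error bound implies an $\omega$-error bound for every $\omega$.

**Definition 2.6.** Fix $A,Q,K$ and $N$. At step $n$, a *method* chooses a query $q_n\in K$, receives the answers $S_1q_n,\dots,S_Nq_n$, and outputs a point $x_n\in\mathcal H_1$. Its choices are arbitrary measurable functions of the answers received and of a random seed. It is *deterministic* if it ignores the seed.

Thus a method knows $A$, $Q$ and $K$ completely and has unlimited memory and computing power. An iteration that uses finitely many evaluations per step fits the definition by repeating its last output.

## 3. Hybrid extragradient methods and their limits

We first note that having some gauge is no restriction.

**Lemma 3.1.** *Every problem with $\Gamma\ne\emptyset$ has a gauge.*

*Proof.* Let $\eta(r)=\sup\{f(p)-f(x):x\in U,\ \rho(x)\le r\}$. This function is nondecreasing, $\eta(0)=0$, and $\eta\le\|\nabla f(p)\|$.

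If $x_j\in U$ and $\rho(x_j)\to0$, all weak cluster points of $\{x_j\}$ lie in $C$. Weak lower semicontinuity gives $\liminf f(x_j)\ge f(p)$. Hence $\eta(r)\to0$ as $r\downarrow0$.

Choose $r_j\downarrow0$ with $\eta(r_j)\le2^{-j}$. The gauge (2.3) is at least $\eta$ on $[0,r_1]$ and at least $1/2$ beyond $r_1$. □

For $y\in K$, write
$$\bar y=p+\frac{y-p}{\max\{1,\|y-p\|\}}\in U.$$

**Lemma 3.2.** *Let $\alpha_n,\lambda_n>0$, with $\alpha_n\to0$ and $\{\lambda_n\}$ bounded, and put $t_n=\sqrt{\alpha_n\lambda_n}$. Assume one of the following.*

(R1) *$f\ge f(p)$ on $K$. This holds if the SFP is consistent or $K=C$.*

(R2) *The problem has a gauge $\omega$ with $\omega(t_n)/\alpha_n\to0$.*

*Then there are $0\le\varepsilon_n\to0$ such that, for all large $n$ and all $y\in K$,*
$$2\lambda_n\big(f_{\alpha_n}(y)-f_{\alpha_n}(p)\big)\ge\tfrac12t_n^2\|y-p\|^2-\varepsilon_n\big(3t_n^2+\rho(\bar y)^2\big).\tag{3.1}$$

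*Proof.* Put $\Delta=f-f(p)$. For each $\varepsilon>0$ there is $M>0$ such that
$$\langle p,p-v\rangle\le\varepsilon+M\big(\rho(v)+\Delta(v)_+\big),\qquad v\in U.\tag{3.2}$$
Otherwise there would be $v_j\in U$ with $\rho(v_j)\to0$, $\Delta(v_j)_+\to0$ and $\langle p,p-v_j\rangle>\varepsilon$. A weak cluster point $v$ would lie in $\Gamma$ and satisfy $\langle p,p-v\rangle\ge\varepsilon$, contrary to $p=P_\Gamma0$.

Define
$$\varepsilon_n=\sup_{v\in U}\frac{\alpha_n\langle p,p-v\rangle-\Delta(v)}{\alpha_n(1+\rho(v)/t_n)}\ge0.$$
Once $\alpha_nM\le1$, the numerator is at most $\alpha_n\varepsilon+\alpha_nM\rho(v)+(-\Delta(v))_+$, by (3.2). Under (R2), inequality (2.2) therefore gives
$$\varepsilon_n\le\varepsilon+Mt_n+\kappa\,\omega(t_n)/\alpha_n.$$
Under (R1) the last term is absent. In both cases $\varepsilon_n\to0$.

Now let $D=\max\{1,\|y-p\|\}$. Convexity gives $\Delta(y)\ge D\Delta(\bar y)$, so
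$$\begin{aligned}2\lambda_n\big(f_{\alpha_n}(y)-f_{\alpha_n}(p)\big)&\ge t_n^2\|y-p\|^2+2\lambda_nD\big(\Delta(\bar y)+\alpha_n\langle p,\bar y-p\rangle\big)\\&\ge t_n^2\|y-p\|^2-2\varepsilon_nD\big(t_n^2+t_n\rho(\bar y)\big)\\&\ge t_n^2\|y-p\|^2-\varepsilon_n\big(3D^2t_n^2+\rho(\bar y)^2\big).\end{aligned}$$
Since $D^2\le1+\|y-p\|^2$, we obtain (3.1) as soon as $\varepsilon_n\le1/6$. □

**Theorem 3.3.** *Assume $\Gamma\ne\emptyset$. Let $\alpha_n,\lambda_n>0$ and $\beta_n,\gamma_n,\delta_n\ge0$, with $\beta_n+\gamma_n+\delta_n=1$. Put $w_n=\gamma_n+\delta_n$ and suppose that:*

(i) *$\alpha_n\to0$ and $\limsup\lambda_n\|A\|^2<1$;*

(ii) *$\sum w_n\alpha_n\lambda_n=\infty$;*

(iii) *for some $M\ge1$, $w_m\le Mw_n$ whenever $|m-n|<N$;*

(iv) *(R1) or (R2) holds.*

*Starting from any $x_1\in K$, define*
$$\begin{cases}u_n=\tfrac12(x_n+S_{[n]}x_n),\\ y_n=P_K(u_n-\lambda_n\nabla f_{\alpha_n}(u_n)),\\ x_{n+1}=\beta_nx_n+\gamma_ny_n+\delta_nP_K(u_n-\lambda_n\nabla f_{\alpha_n}(y_n)).\end{cases}\tag{3.3}$$
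*Then $x_n\to x_{\min}$ and $y_n\to x_{\min}$ in norm.*

*Proof.* Denote the last projection in (3.3) by $z_n$. Fix $c\in(0,1/2]$ with $\lambda_n(\|A\|^2+\alpha_n)\le1-c$ for large $n$. Only large indices are considered below.

**Step 1.** A one-step estimate.

Put $F_i=I-S_i$ and
$$h_n=\langle F_{[n]}x_n,x_n-p\rangle,\qquad g_n=h_n+\|u_n-y_n\|^2.$$
Proposition 2.1(ii) gives $\|F_{[n]}x_n\|^2\le2h_n$, and hence $\|u_n-p\|^2\le\|x_n-p\|^2-h_n/2$. By Lemma 2.3 and convexity of the squared norm,
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-cw_ng_n-2w_n\lambda_n\big(f_{\alpha_n}(y_n)-f_{\alpha_n}(p)\big).\tag{3.4}$$

**Step 2.** Residuals within a cycle.

Let $I_k=\{kN+1,\dots,kN+N\}$ and $G_k=\sum_{n\in I_k}g_n$. Each of $\|x_n-u_n\|$, $\|u_n-y_n\|$ and $\|y_n-z_n\|$ is at most $\sqrt{g_n}$. Therefore
$$\|y_n-x_m\|\le3N\sqrt{G_k},\qquad m,n\in I_k.\tag{3.5}$$

Fix $n\in I_k$ and $i\in\{1,\dots,N\}$, and choose $m\in I_k$ with $[m]=i$. Write $\bar y_n=p+s(y_n-p)$ with $0<s\le1$, and put $v=p+s(x_m-p)$. Monotonicity of $F_i$ along the segment $[p,x_m]$ gives
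$$\|F_iv\|^2\le2s\langle F_iv,x_m-p\rangle\le2sh_m\le2G_k.$$
Since $F_i$ is $2$-Lipschitz, (3.5) yields $\|F_i\bar y_n\|\le(\sqrt2+6N)\sqrt{G_k}$. Thus
$$\rho(\bar y_n)^2\le64N^2G_k.\tag{3.6}$$

**Step 3.** The numbers $a_k=\|x_{kN+1}-p\|^2$ tend to $0$.

By (3.5), $\|y_n-p\|^2\ge a_k/2-9N^2G_k$ for $n\in I_k$. Insert this, (3.1) and (3.6) into (3.4), and sum over $I_k$. With
$$\tau_k=\sum_{n\in I_k}w_nt_n^2,\qquad W_k=\max_{n\in I_k}w_n,$$
condition (iii) gives
$$a_{k+1}\le\Big(1-\frac{\tau_k}4\Big)a_k+3\tau_k\max_{n\in I_k}\varepsilon_n-W_kG_k\Big(\frac cM-N^2\sum_{n\in I_k}(5t_n^2+64\varepsilon_n)\Big).$$
The last bracket is eventually positive. Moreover, $\tau_k\to0$ and $\sum\tau_k=\infty$. Lemma 2.2 shows that $a_k\to0$.

**Step 4.** The whole sequences converge.

Let $e_n=\|P_K(p-\lambda_n\nabla f_{\alpha_n}(p))-p\|$. Under (R1), $p=P_K(p-\lambda_n\nabla f(p))$, so $e_n\le t_n^2\|p\|$. Under (R2), inequality (2.2) gives $t_n/\alpha_n\to0$, so $\lambda_n\to0$. In both cases $e_n\to0$. Proposition 2.1(iii) and $\|z_n-y_n\|\le\|u_n-y_n\|$ imply
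$$\|y_n-p\|\le\|x_n-p\|+e_n,\qquad\|x_{n+1}-p\|\le3\|x_n-p\|+2e_n.$$
Applying these inequalities at most $N$ times within each cycle completes the proof. □

**Corollary 3.4.** *Assume $\Gamma\ne\emptyset$, and let the parameters be as in Theorem 3.3, subject only to (i) and (ii). For every $x_1\in K$, both sequences in (1.1) converge in norm to $x_{\min}$.*

*Proof.* Put $u_n=S_{[n]}x_n$, and let $z_n$ be the last projection in (1.1). Then $\|u_n-p\|\le\|x_n-p\|$ and $S_{[n]}y_n=y_n$. Apply Lemmas 2.3 and 3.2 with $C$ in place of $K$, so that (R1) holds and $\rho=0$. Since $\|y_n-p\|^2\ge\frac12\|u_n-p\|^2-\|u_n-y_n\|^2$, for large $n$ and $v\in\{y_n,z_n\}$ we get
$$\|v-p\|^2\le(1-t_n^2/4)\|u_n-p\|^2+3\varepsilon_nt_n^2.\tag{3.7}$$
Hence
$$\|x_{n+1}-p\|^2\le(1-w_nt_n^2/4)\|x_n-p\|^2+3\varepsilon_nw_nt_n^2.$$
Lemma 2.2 gives $x_n\to p$, and (3.7) gives $y_n\to p$. □

**Remark 3.5.** Take $\beta_n=\gamma_n=\delta_n=1/3$ and $\lambda_n=n^{-1/2}$.

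(a) Given a gauge $\omega$, put
$$\alpha_n=\max\big\{n^{-1/2},\ \omega(n^{-1/4})^{1/2}\big\}.$$
Then $\alpha_n\lambda_n\ge1/n$, and $\omega(t_n)\le\alpha_n^2$ for large $n$. Theorem 3.3 therefore covers all consistent problems and all problems with gauge $\omega$. Neither $\|A\|$ nor $\kappa$ has to be known.

(b) The choice $\alpha_n=1/\log(n+1)$ covers all gauges $r^\theta$, $0<\theta\le1$, simultaneously. Any countable family $\{\omega_j\}$ is covered by applying (a) to $\sum_j2^{-j}\min\{1,\omega_j\}$.

(c) Having a gauge is weaker than having an error bound. On $K=\ell^2$, let $S(\xi_j)=((1-1/j)\xi_j)$, $A(\xi_j)=\xi_1$ and $Q=\{1\}$. Then $C=\{0\}$, and the unit vectors show that no error bound holds. Yet $f(0)-f(x)\le\rho(x)$ for all $x$.

We next give two cases in which no gauge has to be known. The first uses the finitely convergent overrelaxation of Polyak [18]; see also [4].

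**Theorem 3.6.** *Assume that $\Gamma\ne\emptyset$ and that $C$ has an interior point in $\mathcal H_1$. Let $\alpha_n,\lambda_n>0$ satisfy*
$$\alpha_n\to0,\qquad\lambda_n/\alpha_n\to0,\qquad\sum\alpha_n\lambda_n=\infty,$$
*and put $t_n=\sqrt{\alpha_n\lambda_n}$. Given $x_n\in K$, set $v_1=x_n$. As long as $r_j=v_j-S_iv_j\ne0$ for some $i$, take the least such $i$ and put*
$$v_{j+1}=P_K\Big(v_j-\frac{r_j}2-\frac{t_n^3}j\frac{r_j}{\|r_j\|}\Big).$$
*This loop stops at a point $u_n\in C$. With $x_{n+1}=P_K(u_n-\lambda_n\nabla f_{\alpha_n}(u_n))$, we have $x_n\to x_{\min}$ in norm.*

*Proof.* Suppose that $C$ contains the closed ball with center $z$ and radius $R>0$, and put $e=r_j/\|r_j\|$. Proposition 2.1(ii), applied to $v_j$ and $z+Re$, gives $\langle e,v_j-z\rangle\ge R+\|r_j\|/2$. Expanding the square, we obtain
$$\|v_{j+1}-z\|^2\le\|v_j-z\|^2-Rt_n^3/j\qquad\text{whenever }t_n^3/j\le R.\tag{3.8}$$
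Since $\sum1/j=\infty$, the loop stops.

Fix one such ball. For large $n$, the ball with center $p+(t_n^3/R)(z-p)$ and radius $t_n^3$ also lies in $C$. Applying (3.8) to it gives
$$\|u_n-p\|\le\|x_n-p\|+2t_n^3\|z-p\|/R.$$

For the analysis, apply Lemma 3.2 to the single mapping $P_C$. Then $\rho=d(\cdot,C)$, and (R2) holds with $\omega(r)=r$. Also $\rho(\bar x_{n+1})\le\|x_{n+1}-u_n\|$. Together with Lemma 2.3, this gives (3.7) for $v=x_{n+1}$ and large $n$. Consequently
$$\|x_{n+1}-p\|^2\le(1-t_n^2/8)\|x_n-p\|^2+o(t_n^2),$$
and Lemma 2.2 applies. □

**Theorem 3.7.** *Let $\dim\mathcal H_1\le2$. For any $A,Q,K,N$, there is a deterministic method such that $x_n\to x_{\min}$ whenever $\Gamma\ne\emptyset$.*

*Proof.* Put $T_i=S_iP_K$, so that $\operatorname{Fix}(T_i)=\operatorname{Fix}(S_i)$. Evaluate these mappings along a dense sequence $\{q_j\}$ in $\mathcal H_1$. If $1+\dim\mathcal H_1$ affinely independent points $q_j$ are found in $C$, switch permanently to Theorem 3.6. This happens exactly when $C$ has an interior point.

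Until then, form the polyhedron
$$C_n=\{x:\|T_iq_j-x\|\le\|q_j-x\|\text{ for all }i\le N,\ j\le n\}.$$
Let $\mu_n$ be its standard Gaussian measure, put $\alpha_n=1/n+\sqrt{\mu_n}$, and output $x_n=\operatorname{argmin}_{C_n}f_{\alpha_n}$.

Suppose that $C$ has empty interior. By density, the sets $C_n$ decrease to $C$, so $\mu_n\to0$. Let $y_n=p+(x_n-p)/\max\{1,\|x_n-p\|\}$. Convexity gives $y_n\in C_n$ and
$$f_{\alpha_n}(y_n)\le f_{\alpha_n}(p).\tag{3.9}$$
Thus all cluster points of the bounded sequence $\{y_n\}$ lie in $\Gamma$. It suffices to show that $y_n\to p$, which is now clear if $\Gamma=\{p\}$.

Otherwise $\dim\mathcal H_1=2$, and $\Gamma$ contains a nondegenerate segment of a line $\Lambda$. Since $f$ is convex and constant on this segment, $f\ge f(p)$ on $\Lambda$. The triangle spanned by the segment and $y_n$ lies in $C_n$ and in a fixed bounded set. Hence $d(y_n,\Lambda)=O(\mu_n)$, and so $f(p)-f(y_n)\le\kappa\mu_n$ for some $\kappa$. By (3.9),
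$$\|y_n\|^2\le\|p\|^2+2\kappa\sqrt{\mu_n}.$$
Therefore $p$ is the only cluster point. □

The next theorem shows that Theorem 3.7 fails in every higher dimension.

**Theorem 3.8.** *Let $\dim\mathcal H_1\ge3$, $A\ne0$, $K=\mathcal H_1$ and $N=1$. There is a closed half-space $Q$ with the following property.*

*Suppose that a method satisfies $x_n\rightharpoonup x_{\min}$ almost surely whenever $S_1$ is firmly nonexpansive, $\Gamma$ is a singleton and a linear error bound holds. Then there is a gauge $\omega_0$ such that, for every gauge $\omega$ that exceeds $\omega_0$ at arbitrarily small arguments, some firmly nonexpansive $S_1$ satisfies:*

(a) *$C$ is nonempty and compact, and an $\omega$-error bound holds;*

(b) *almost surely, $\{x_n\}$ does not converge weakly.*

*If $A$ is not injective, $Q$ may instead be taken to be a single point.*

*Proof.* We tilt the bottom of a rectangle slightly, wait until the method approaches its lower end, and then level the bottom again. The rectangle lies in a plane that the method never hits, which allows the later changes to remain hidden.

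**Step 1.** The choice of $Q$.

For orthonormal vectors $e_1,e_2,e_3$, write $x(i)=\langle x,e_i\rangle$ and
$$B=\{x\in\operatorname{span}(e_1,e_2,e_3):|x(1)|\le1,\ 0\le x(2)\le1,\ |x(3)|\le1\}.$$
Choose a unit vector $\nu$ with $A^*\nu\ne0$. Take $e_2=A^*\nu/\|A^*\nu\|$ and $Q=\{y:\langle\nu,y\rangle\le-1\}$. On $B$ we have $d(Ax,Q)=1+\|A^*\nu\|x(2)$.

If $A$ is not injective, diagonalize $\|Ax\|^2$ on a three-dimensional subspace that contains a nonzero kernel vector and is not contained in the kernel. This gives $Ae_1=0$, $Ae_2\ne0$ and $Ae_2\perp Ae_3$, and we may take $Q=\{-Ae_2\}$.

In both cases, on each slice of $B$ with $x(3)$ fixed, $f$ is a strictly increasing function of $x(2)$ alone. This is the only property of $f$ that we use.

**Step 2.** A family of mappings.

Let $\sigma=(\sigma_k)$ be independent uniform signs, independent of the seed. Put
$$\theta_k=\sum_{i\le k}\sigma_i4^{-i},\qquad\theta=\lim_k\theta_k,\qquad\psi_k(x)=4^{-k}\big(|x(3)-\theta_k|-4^{-k}\big)_+\quad(k\ge1).$$
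The law of $\theta$ has no atoms, $|\theta|\le1/3$, and $|\theta-\theta_k|\le4^{-k}/3$. For $x\in B$ and $a=|x(3)-\theta|$, we have
$$a^2/24\le\sup_k\psi_k(x)\le a^2.\tag{3.10}$$
Indeed, $\psi_k(x)\le4^{-k}(a-\frac234^{-k})_+\le a^2$. If $a>0$, choosing $k$ with $a/8<4^{-k}\le a/2$ gives $\psi_k(x)\ge(a/8)(a/3)$.

Integers $1=m_1<m_2<\cdots$ will be chosen in Step 5. For a nonempty set $J$ of positive integers and $j\in J$, put
$$b_j=\sum_{i\in J,\ i<j}2^{-i},\qquad s_j=(-1)^{\#\{i\in J:\,i<j\}},$$
$$\begin{aligned}T_j(x)&=4^{-m_j}\big(b_j+2^{-j-1}(1-s_jx(1))-x(2)\big)_+,\\ L_j(x)&=4^{-m_{j+1}}\big(b_j+2^{-j}-x(2)\big)_+.\end{aligned}$$
Call $\psi_k,T_j,L_j$ *pieces*, of *levels* $k,m_j,m_{j+1}$ respectively. On $B$, a piece of level $m$ takes values in $[0,2\cdot4^{-m}]$.

Let $\varphi=\varphi_{J,\sigma}$ be the supremum of all $\psi_k$ and all $T_j,L_j$ with $j\in J$, except that $L_{\max J}$ is omitted when $J$ is finite. In that case only $m_1,\dots,m_{\max J}$ are involved. The function $\varphi$ is convex and Lipschitz. Let $S=S_{J,\sigma}$ be its proximal mapping on $B$. Since $\varphi$ depends continuously on $\sigma$, uniformly on $B$, the point $S_{J,\sigma}x$ is jointly continuous in $(\sigma,x)$. In particular, the events below are measurable.

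The fixed points of $S$ are the zeros of $\varphi$ in $B$. Thus
$$C=\{x\in B:x(3)=\theta,\ x(2)\ge\ell(x(1))\},$$
where
$$\ell(\xi)=\begin{cases}b_j+2^{-j-1}(1-s_j\xi),&J\text{ finite},\ j=\max J,\\ \sum_{i\in J}2^{-i},&J\text{ infinite}.\end{cases}$$
In both cases $0\le\ell\le1$ on $[-1,1]$. For finite $J$, the set $\Gamma$ is a single point, whose first coordinate is $s_{\max J}$.

**Step 3.** Error bounds.

For $x\in\mathcal H_1$, put
$$y=Sx,\qquad r=\|x-y\|,\qquad a=|y(3)-\theta|,\qquad\eta=(\ell(y(1))-y(2))_+.$$
Then $d(y,C)\le a+\eta$, and Proposition 2.1(iv) gives $\varphi(y)\le r(a+\eta)$.

If $\eta\le a$, then (3.10) gives $a\le48r$, so $d(x,C)\le97r$. Suppose now that $\eta>a$. Then
$$\varphi(y)\le2r\eta,\qquad d(x,C)\le r+2\eta.\tag{3.11}$$
If $J$ is finite and $j=\max J$, we have $T_j(y)=4^{-m_j}\eta$. Hence $\eta\le1\le2\cdot4^{m_j}r$. So a linear error bound holds for every finite $J$.

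If $J$ is infinite, let $j$ be its least member with $\sum_{i\in J,\,i>j}2^{-i}\le\eta/2$. Then
$$\eta\le2\sum_{i\in J,\ i\ge j}2^{-i}\le2^{2-j},\qquad L_j(y)\ge4^{-m_{j+1}}\eta/2.$$
By (3.11), $r\ge r_j:=4^{-m_{j+1}-1}$. Consequently, if a gauge $\omega$ satisfies
$$\omega(r_j)\ge2^{-j}\quad\text{for all }j\in J,\tag{3.12}$$
then $d(x,C)\le97r+8\omega(r)$ for all $x$. By (2.2), an $\omega$-error bound holds.

**Step 4.** Almost surely, each answer depends on finitely many levels.

We use two observations.

(A) *If $x(3)\ne\theta$, then $\varphi(Sx)>0$.* Indeed, suppose that $y=Sx\in C$. For small $|s|$ we have $y+se_3\in B$ and $\varphi(y+se_3)\le s^2$. Minimality of $y$ gives $0\le s(\theta-x(3))+\frac32s^2$, which forces $x(3)=\theta$.

(B) *If $\varphi(Sx)>2\cdot4^{-m}$, then adding or deleting pieces of level at least $m$ does not change $Sx$.* Such a change leaves $\varphi$ unchanged near $Sx$ in $B$, and a local minimizer of a convex function is global.

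There are only countably many possible pieces, since all their coefficients are rational. Hence the proximal mappings on $B$ of finite maxima of pieces form a countable family. Fix the seed. Let $Z$ be the set of all queries the method could make if each earlier answer came from some member of this family. The set $Z$ is countable and does not depend on $\sigma$.

For almost every $\sigma$, no $q\in Z$ has $q(3)=\theta$. For such $\sigma$, induction using (A) and (B) shows that every actual query lies in $Z$ and every answer has $\varphi>0$. By Fubini's theorem, for each fixed $J$,
$$\varphi(Sq_n)>0\quad\text{for all }n,\quad\text{almost surely}.\tag{3.13}$$

**Step 5.** The choice of the levels.

Suppose that $m_1,\dots,m_j$ have been chosen. There are finitely many sets $J$ with $\max J=j$. For each of them, Steps 2 and 3 and the hypothesis on the method give $x_n(1)\to s_j$ almost surely.

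Using (3.13), we can therefore choose first $n_j\ge j$ and then $m_{j+1}>m_j$ so that, for each of these sets $J$, the event
$$s_jx_{n_j}(1)>\tfrac12\quad\text{and}\quad\varphi(Sq_n)>2\cdot4^{-m_{j+1}}\ \text{ for all }n\le n_j\tag{3.14}$$
has probability at least $1-2^{-j}$.

**Step 6.** Divergence.

Let $\omega_0$ be the gauge (2.3) associated with the numbers $r_j$ of Step 3. Given $\omega$ as in the statement, put
$$J=\{j:\omega(r_j)\ge2^{-j}\}.$$
This set is infinite. Otherwise $\omega<2^{-j}\le\omega_0$ on $[r_{j+1},r_j]$ for all large $j$, contrary to the assumption on $\omega$. By (3.12), assertion (a) holds for $S_{J,\sigma}$ for every $\sigma$.

For $j\in J$, the functions $\varphi_{J,\sigma}$ and $\varphi_{J\cap[1,j],\sigma}$ differ only by pieces of level at least $m_{j+1}$. On the event (3.14) for $J\cap[1,j]$, observation (B) shows that the two runs of the method coincide through step $n_j$.

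By the Borel–Cantelli lemma, the run on $S_{J,\sigma}$ almost surely satisfies $s_jx_{n_j}(1)>1/2$ for all large $j\in J$. The signs $s_j$ alternate along $J$, so $\{x_n(1)\}$ diverges. By Fubini's theorem, this holds for some fixed $\sigma$ and almost every seed. This proves (b). □

**Corollary 3.9.** *Let $\dim\mathcal H_1\ge3$ and $A\ne0$, and consider problems with $\Gamma\ne\emptyset$. For a nonempty family $\Omega$ of gauges, the following are equivalent.*

(i) *There is a gauge $\omega_0$ such that each $\omega\in\Omega$ satisfies $\omega(r)=O(\omega_0(r))$ as $r\downarrow0$.*

(ii) *For one choice of parameters, (3.3) converges in norm to $x_{\min}$ on every problem with a gauge in $\Omega$.*

(iii) *For each $Q,K,N$, some method almost surely converges weakly to a point of $\Gamma$ on every problem with an $\omega$-error bound for some $\omega\in\Omega$.*

*These statements fail when $\Omega$ consists of all gauges.*

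*Proof.* Under (i), a problem with a gauge in $\Omega$ has gauge $\omega_0$, so Remark 3.5(a) gives (ii). Since an $\omega$-error bound implies gauge $\omega$, (ii) implies (iii).

Assume (iii), and take $Q,K,N$ as in Theorem 3.8. The method solves all problems with a linear error bound, so that theorem supplies a gauge $\omega_0$. Every $\omega\in\Omega$ must satisfy $\omega\le\omega_0$ near zero, which gives (i).

Finally, for every gauge $\omega_0$, the gauge $\sqrt{\omega_0}$ is not $O(\omega_0)$ at zero. □

**Remarks 3.10.** We close by comparing these results with earlier work.

(a) Corollary 3.4 contains [9, Theorem 3.3]. It removes consistency, the bound $\lambda_n=O(\alpha_n)$, the condition on the increments of the parameters, and the bound $\delta_n=O(\gamma_n\lambda_n)$. It also weakens $\sum\delta_n\alpha_n^2\lambda_n=\infty$ to $\sum(\gamma_n+\delta_n)\alpha_n\lambda_n=\infty$. Theorem 3.3 removes $P_C$ as well.

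(b) Case (R1) is close to known regularization and hybrid steepest-descent results [7, 22, 24]. The idea of matching the parameters to a function that measures the interaction of two levels appears in Cabot [6] and Attouch and Czarnecki [1]. Compared with the fixed point results [8, 13, 14], Theorem 3.3 needs no error bound and no slow variation of $\alpha_n$ or $\lambda_n$. By Lemma 3.1, every problem with $\Gamma\ne\emptyset$ is covered by some choice of parameters.

(c) The main new results are Theorem 3.8 and the characterization in Corollary 3.9, with Theorem 3.7 showing that dimension three is the exact threshold. The method of hiding information from an algorithm goes back to Nemirovsky and Yudin [15]. The conclusion resembles Bakushinskii's theorem on regularization without a known noise level [2]. Zhang, Chen, Xu and Zhang [25] showed that zero-respecting first-order methods cannot guarantee a prescribed accuracy for simple bilevel problems within a fixed number of steps. Neumann [16] studied computability of fixed points and of convergence rates. Theorem 3.8 excludes convergence itself, with no prescribed rate and no restriction on computation.

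(d) The necessity statements concern methods that know the $S_i$ only through their values. The equivalence concerns classes defined by gauges alone; Theorem 3.6 shows that other information can replace a gauge. No convergence rate is claimed, nor is the relation between $\alpha_n$ and $\lambda_n$ in (R2) claimed to be the weakest possible.

## References

[1] H. Attouch and M.-O. Czarnecki, *Asymptotic behavior of coupled dynamical systems with multiscale aspects*, J. Differential Equations **248** (2010), 1315–1344.

[2] A. B. Bakushinskii, *Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion*, USSR Comput. Math. Math. Phys. **24** (1984), 181–182.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[4] H. H. Bauschke, C. Wang, X. Wang and J. Xu, *On the finite convergence of a projected cutter method*, J. Optim. Theory Appl. **165** (2015), 901–916.

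[5] C. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Problems **18** (2002), 441–453.

[6] A. Cabot, *Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization*, SIAM J. Optim. **15** (2005), 555–572.

[7] A. Cegielski and F. Al-Musallam, *Strong convergence of a hybrid steepest descent method for the split common fixed point problem*, Optimization **65** (2016), 1463–1476.

[8] L. C. Ceng, Q. H. Ansari and J. C. Yao, *Iterative methods for triple hierarchical variational inequalities in Hilbert spaces*, J. Optim. Theory Appl. **151** (2011), 489–512.

[9] L. C. Ceng, N. C. Wong and J. C. Yao, *Hybrid extragradient methods for finding minimum-norm solutions of split feasibility problems*, J. Nonlinear Convex Anal. **16** (2015), 1965–1983.

[10] Y. Censor and T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms **8** (1994), 221–239.

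[11] G. M. Korpelevich, *An extragradient method for finding saddle points and for other problems*, Ekonomika Mat. Metody **12** (1976), 747–756.

[12] H. Li, X. He and Y. Xiao, *Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm*, arXiv:2612.10930.

[13] P.-E. Maingé and A. Moudafi, *Strong convergence of an iterative method for hierarchical fixed-point problems*, Pac. J. Optim. **3** (2007), 529–538.

[14] G. Marino and H. K. Xu, *Explicit hierarchical fixed point approach to variational inequalities*, J. Optim. Theory Appl. **149** (2011), 61–78.

[15] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] E. Neumann, *Computational problems in metric fixed point theory and their Weihrauch degrees*, arXiv:1506.05127.

[17] N. Ogura and I. Yamada, *Nonstrictly convex minimization over the bounded fixed point set of a nonexpansive mapping*, Numer. Funct. Anal. Optim. **24** (2003), 129–135.

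[18] B. T. Polyak, *Random algorithms for solving convex inequalities*, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, pp. 409–422.

[19] S. Qu, J. Peypouquet and M. Staudigl, *Inertial forward-backward algorithm with exterior penalization and Tikhonov regularization*, arXiv:2607.09495.

[20] Y. Shehu, *Strong hierarchical selection for inertial forward–backward at the critical Tikhonov exponent*, arXiv:2611.40145.

[21] M. Solodov, *An explicit descent method for bilevel convex optimization*, J. Convex Anal. **14** (2007), 227–237.

[22] H. K. Xu, *Iterative methods for the split feasibility problem in infinite-dimensional Hilbert spaces*, Inverse Problems **26** (2010), 105018.

[23] H. K. Xu and T. H. Kim, *Convergence of hybrid steepest-descent methods for variational inequalities*, J. Optim. Theory Appl. **119** (2003), 185–201.

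[24] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, pp. 473–504.

[25] H. Zhang, L. Chen, J. Xu and J. Zhang, *Functionally constrained algorithm solves convex simple bilevel problems*, Advances in Neural Information Processing Systems **37** (2024).
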